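# An exact eigenvalue criterion for the marked empirical process of a functional autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The residual marked empirical process of an autoregressive Hilbertian process (AR$\mathbb H$(1) process) is indexed by the lower orthants of an orthonormal basis. For Gaussian innovations, we prove that a basis in which it satisfies the functional central limit theorem exists if and only if $\sum_{j\ge2}(\lambda_j/\log j)^{1/3}<\infty$, where the $\lambda_j$ are the eigenvalues of the autocovariance operator. The same condition characterizes Donsker's theorem for the empirical distribution function of a Gaussian sample in Hilbert space. If the series diverges, the Kolmogorov–Smirnov statistic tends to infinity in every basis. If it converges, a single reflection produces a suitable basis, although the principal component basis always fails. A valid omnibus test of a simple null hypothesis follows.

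## 1. Introduction

Model checks based on a residual marked empirical process go back to Stute [17] for regression, and to Koul and Stute [11] for real time series. The residuals are summed over the lower orthants of the covariate, and a functional central limit theorem (FCLT) calibrates the Kolmogorov–Smirnov (K–S) statistic. For functional data, the supremum over infinite-dimensional orthants is usually avoided, by integrating over the index [2] or by projecting the covariate. Cuesta-Albertos et al. [3] point to the difficulty of a process indexed by the whole Hilbert space $\mathbb H$.

González-Manteiga, Ruiz-Medina and Febrero-Bande [8] took the direct route for the AR$\mathbb H$(1) model of Bosq [1]; see [4] for a recent alternative test. They index the process by the orthants of a given orthonormal basis, and their Theorem 2 states an FCLT under moment conditions. Their tightness argument controls the marks at a fixed index. A K–S test over all orthants also needs uniformity in the index, which is the question studied here.

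Little is known about this question, even for independent data. Kuelbs and Zinn [13] show that orthant probabilities often degenerate in infinite dimensions. They obtain limit theorems after adding a common random variable to all coordinates and restricting the index to a set of small entropy. The FCLT in [12] involves one coordinate at a time. The general characterizations of Donsker classes of sets [7, 18] contain pregaussianity as a condition, and do not decide when orthants satisfy it.

We give an exact answer for Gaussian processes. A basis in which the FCLT holds exists if and only if
$$\sum_{j\ge2}\Big(\frac{\lambda_j}{\log j}\Big)^{1/3}<\infty. \tag{1}$$
In particular, Theorem 2 of [8] is false when read uniformly in the index, and (1) says precisely when a choice of basis can repair it. The autocorrelation operator need not be compact or diagonalizable, and no mixing condition is imposed.

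Necessity is the main difficulty, since it concerns all bases at once. We perturb an orthant at random, scale by scale, and follow the distribution of its binding constraint. The quadratic budget across scales is modelled on the lower bounds for planar lower layers and matchings (see [6, 16, 19]). The linearization comes from semi-discrete optimal transport [10]. The key observation is that log-concavity makes this linearization accurate to second order, in any dimension.

For sufficiency, a reflection creates the common additive term of [13] without altering the data. We then replace groups of coordinates by constants, an idea also used in [5].

Section 2 contains the definitions and the main theorem. Necessity is proved in Section 3 and sufficiency in Section 4. Section 5 gives the test, and Section 6 some final comments. An auxiliary result on Gaussian maxima is proved in the Appendix.

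## 2. Preliminaries

Let $\mathbb H$ be a real, separable, infinite-dimensional Hilbert space, and let $Y$ be the stationary solution of
$$Y_t=\Gamma(Y_{t-1})+\varepsilon_t,\qquad t\in\mathbb Z.$$

**Assumption A1.** The operator $\Gamma$ is bounded, with spectral radius less than one. The $\varepsilon_t$ are i.i.d. centered Gaussian, with injective covariance operator $C_0^\varepsilon$.

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $C_0^Y=\mathbb E[Y_0\otimes Y_0]$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\bar\Phi=1-\Phi$. Positive constants $c,C$ may change from line to line.

### 2.1. The marked empirical process

For an orthonormal basis $\{\phi_j\}$, $x\in\mathbb H$ and a Borel set $O$, put
$$E(x)=\{y:\langle y,\phi_j\rangle\le\langle x,\phi_j\rangle\ \text{for all }j\},\qquad V_n(O)=\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i\,1_O(Y_{i-1}).$$
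The process of [8] is $V_n(x)=V_n(E(x))$, and the K–S statistic is $\mathcal T_n=\sup_{x\in\mathbb H}\|V_n(x)\|$. We say that *the FCLT holds* if $V_n$ converges weakly, in the sense of [20], to a tight limit in the space of bounded maps $\mathbb H\to\mathbb H$ with the supremum norm.

Let $\mathcal O$ be the class of orthants that constrain only finitely many coordinates. Let $W$ be the centered Gaussian process on $\mathcal O$ with covariance $P(Y_0\in O\cap O')$. The expected supremum of a process means the supremum of the expected maxima over finite subfamilies.

**Lemma 1.** *Under Assumption A1:*

(a) *For finitely many Borel sets, the $V_n(O)$ converge jointly to centered Gaussian variables with cross-covariances $P(Y_0\in O\cap O')C_0^\varepsilon$.*

(b) *$\mathcal T_n\ge\|V_n(O)\|$ for every $O\in\mathcal O$.*

(c) *If $\mathbb E\sup_{\mathcal O}W=\infty$, then $\mathcal T_n\to\infty$ in probability.*

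**Proof.** The summands are stationary ergodic martingale differences, so finite-dimensional projections of $V_n(O)$ satisfy the central limit theorem. The second moment of the remaining component is bounded by a tail of the trace of $C_0^\varepsilon$. This proves (a).

For (b), give each unconstrained coordinate the bound $\max_{0\le i<n}|\langle Y_i,\phi_j\rangle|$. These bounds are square summable, so they define a set $E(x)$ containing the same observations as $O$.

In (c), finite maxima of $W$ have arbitrarily large means and variance at most one. Apply (a) and (b). ∎

### 2.2. The main result

**Theorem 1.** *Under Assumption A1, the following are equivalent.*

(i) *The FCLT holds in some orthonormal basis.*

(ii) *In some orthonormal basis, $\{E(x):x\in\mathbb H\}$ is a Donsker class for the law of $Y_0$.*

(iii) *Condition (1) holds.*

*If (1) fails, then $\mathcal T_n\to\infty$ in probability in every orthonormal basis. In an eigenbasis of $C_0^Y$, this divergence occurs whatever the eigenvalues are.*

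**Remark 1.** If $\lambda_j\asymp j^{-a}(\log j)^{-b}$, then (1) means that $a>3$, or $a=3$ and $b>2$. Since $C_0^Y\ge C_0^\varepsilon$, no basis works when the innovations are Brownian motions or Ornstein–Uhlenbeck processes in $L^2([0,1])$.

## 3. Necessity of the eigenvalue condition

For a finite measure $\nu$ on a bounded subset of a Hilbert space, let $\lambda_j(\nu)$ be the ordered eigenvalues of $\int t\otimes t\,\nu(dt)$. Put
$$a_k(\nu)=2^k\Big(\frac{\lambda_{2^k}(\nu)}{k+1}\Big)^{1/3},\qquad \mathcal A(\nu)=\sum_{k\ge0}a_k(\nu).$$
By condensation, $\mathcal A(\nu)<\infty$ exactly when the $\lambda_j(\nu)$ satisfy (1). Each $a_k$ is increasing in $\nu$ and homogeneous of degree $1/3$, and $a_{k+1}\le2a_k$. Weyl's inequality $\lambda_{2j}(\nu+\nu')\le\lambda_j(\nu)+\lambda_j(\nu')$ gives
$$\mathcal A(\nu+\nu')\le3\mathcal A(\nu)+3\mathcal A(\nu'). \tag{2}$$

The next theorem applies to any system of Gaussian coordinates, whether or not it comes from an orthonormal basis.

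**Theorem 2.** *Let $T$ be a countable, linearly independent set of unit vectors in a Hilbert space, and let $X$ be the isonormal process on that space. Let $\mathcal O$ consist of the events $\{X_t\le x_t,\ t\in S\}$ with $S\subset T$ finite, and let $W$ be centered Gaussian with covariance $P(O\cap O')$. If $\mathbb E\sup_{\mathcal O}W<\infty$, then $T$ is totally bounded and $\mathcal A$ is bounded on the probability measures on $T$.*

The hypotheses of Theorem 2 are in force throughout this section.

### 3.1. Reduction to maxima

The events $\{X_t\le0\}$ and $\{X_s\le0\}$ differ with probability $\pi^{-1}\arccos\langle t,s\rangle\ge\|t-s\|^2/(2\pi)$. By the Sudakov–Fernique inequality, $\mathbb E\sup_T|X_t|<\infty$. Hence $T$ is totally bounded.

By (2), we may assume that $T$ lies within distance $1/2$ of a unit vector $e$. The vectors $t'=t/\langle t,e\rangle-e$ form an affinely independent subset $T'$ of the unit ball of $e^\perp$, and $\mathbb E\sup_{T'}|X_{t'}|<\infty$. If $\nu'$ is the image of $\nu$, interlacing gives $\lambda_{j+1}(\nu)\le\lambda_j(\nu')$. By monotone convergence, it therefore suffices to bound $\mathcal A$ on probability measures carried by finite sets $S\subset T'$. **No constant below depends on $S$.**

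Identify the span of $S$ with $\mathbb R^d$, with standard Gaussian measure $\gamma_d$. For $x\in\mathbb R^S$ and $y\in\mathbb R^d$, set
$$Z_x(y)=\max_{t\in S}(\langle y,t\rangle-x_t),\qquad N(y)=\max_{t\in S}|\langle y,t\rangle|.$$
Let $Q(dy)=e^{-\Psi(y)}dy$ be the probability measure with $\Psi=(\|y\|^2+N^2)/2+\text{const}$. It is log-concave. The function $N$ is 1-Lipschitz with bounded Gaussian mean, so $Q\le C\gamma_d$ and $\|\nabla\Psi(y)-y\|\le N(y)$ almost everywhere. Define the pseudometric
$$D(x,x')=\inf_{a\in\mathbb R}\int|Z_x-Z_{x'}-a|\,dQ .$$

Adding constants to $x$ or $x'$ does not change $D$, so suppose that $\min x=\min x'=0$. Then $|Z_x|,|Z_{x'}|\le N$. The events $\{X_e+Z_x\le0\}$ and $\{X_e+Z_{x'}\le0\}$ belong to $\mathcal O$, and they differ with probability
$$\int|\Phi(Z_x)-\Phi(Z_{x'})|\,d\gamma_d\ge\int|Z_x-Z_{x'}|\,\varphi(N)\,d\gamma_d\ge cD(x,x').$$

The majorizing measure theorem [19] states that the index set of a centered Gaussian process, with canonical metric $d_W$, has subsets $\mathcal S_k$ of size at most $2^{2^k}$ such that $\sum_k2^{k/2}d_W(\cdot,\mathcal S_k)$ is at most a universal multiple of the expected supremum. We obtain sets $\mathcal S_k\subset\mathbb R^S$ with
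$$|\mathcal S_k|\le2^{2^k},\qquad\sup_{x}\sum_{k\ge0}2^{k/2}D(x,\mathcal S_k)^{1/2}\le C. \tag{3}$$

### 3.2. The contact measure

Let $\tau_x(y)\in S$ be the almost surely unique maximizer in $Z_x(y)$. Its law $\nu_x$ under $Q$ is called the *contact measure*:
$$\nu_x(t)=Q\{y:\langle y,t-s\rangle\ge x_t-x_s\text{ for all }s\ne t\}. \tag{4}$$
By affine independence, (4) is the joint survival function of a vector with a positive log-concave density. Thus it is positive and continuously differentiable in $x$.

Since $-\nu_x$ is the gradient of $x\mapsto\int Z_x\,dQ$, the numbers $p_{ts}=\partial\nu_x(t)/\partial x_s\ge0$, $s\ne t$, are symmetric. For scalar or vector functions on $S$, put
$$\mathcal Lf(t)=\frac1{\nu_x(t)}\sum_{s\ne t}p_{ts}(f(t)-f(s)),\qquad \mathcal E(f,f')=\frac12\sum_{s\ne t}p_{ts}\langle f(t)-f(s),f'(t)-f'(s)\rangle,$$
where the last sum is over ordered pairs. Then $-\mathcal L$ generates a Markov chain that is reversible for $\nu_x$ and has Dirichlet form $\mathcal E$.

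**Lemma 2.** (a) *Every strictly positive probability measure on $S$ equals $\nu_x$ for some $x$.*

(b) $\displaystyle\inf_a\int|x'-x-a|\,d(\nu_x\wedge\nu_{x'})\le D(x,x')\le\int|x'-x|\,d(\nu_x+\nu_{x'})$.

(c) *$\nu_{x+\eta}\le e^{-\mathcal L\eta}\nu_x$ for every $\eta\in\mathbb R^S$.*

(d) *$\mathcal E(f,\mathrm{id})=\int\langle f(\tau_x),\nabla\Psi\rangle\,dQ$ for every $f:S\to\mathbb R^d$.*

**Proof.** (a) The function $x\mapsto\int Z_x\,dQ+\int x\,d\nu$ is invariant under adding constants. On $\{\min x=0\}$ it is at least $\min\nu\cdot\max x-C$. It therefore has a minimizer, where its gradient $\nu-\nu_x$ vanishes.

(b) We have $(x'-x)(\tau_{x'})\le Z_x-Z_{x'}\le(x'-x)(\tau_x)$. Subtract $a$, and integrate positive and negative parts.

(c) Marginals of log-concave functions are log-concave [15], so (4) is log-concave in $x$. As $\nu_x$ is invariant under adding constants to $x$, the derivative of $\log\nu_x(t)$ in the direction $\eta$ is $-\mathcal L\eta(t)$.

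(d) Differentiate the identity $\nu_{x+\langle\theta,\cdot\rangle}(t)=\int_{\{\tau_x=t\}}e^{-\Psi(y+\theta)}dy$ at $\theta=0$. This gives $\sum_sp_{ts}(t-s)=\int_{\{\tau_x=t\}}\nabla\Psi\,dQ$. Multiply by $f(t)$ and sum. ∎

### 3.3. A random perturbation at one scale

The next lemma moves $x$ away from any prescribed set of moderate size, at a quadratic cost to the contact measure.

**Lemma 3.** *There are absolute constants $c_0=2^{-k_1}$, $C_0$ and $m_0\ge4/c_0$, with $k_1\in\mathbb N$, for which the following holds. Let $\mu=\nu_x$, $m\ge m_0$, $0<u\le1$, $B>0$ and $v:S\to\mathbb R^m$. Put $r=\|v\|$ and $v_h=(1-h/r)_+v$. Suppose that*
$$\int v\otimes v\,d\mu=\frac Im,\qquad\int_{\{r\le1/u\}}r^2\,d\mu\ge\frac12,\qquad\sum_{h\in2^{\mathbb Z}}h\,\mathcal E(v_h,v_h)\le B. \tag{5}$$
*Then there is a random $\eta\in\mathbb R^S$ such that:*

(a) *$\nu_{x+\eta}=(1-g+\omega)\mu$, where $\mathbb Eg=0$ and $\mathbb E\int(g^2+|\omega|)\,d\mu\le u^2$;*

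(b) *$\mathbb ED(x,x+\eta)\le C_0u/B$;*

(c) *$P\{D(x+\eta,\mathcal S)\ge c_0u/B\}\ge1/2$ whenever $\log|\mathcal S|\le c_0m$.*

**Proof.** We smooth a Gaussian function on $S$ by resolvents of $\mathcal L$, and then apply Lemma 2(c). Norms $\|\cdot\|_p$ refer to $\mu$, and sums run over dyadic $h\le1/u$.

*Construction.* Put $f_h=v_h-v_{2h}$. It is parallel to $v$ and has length $\min\{(r-h)_+,h\}$. Since $\int r^2d\mu=1$,
$$\sum_hh^2\mu(r>h)\le2,\qquad\sum_hh\,\mathcal E(f_h,f_h)\le3B. \tag{6}$$
Let $\kappa=10^{-6}/B$ and $R_h=(I+\kappa h\mathcal L)^{-1}$. This is a reversible Markov operator, hence a contraction on every $L^p(\mu)$. Moreover,
$$\|f-R_hf\|_2^2\le\kappa h\,\mathcal E(f,f),\qquad\|f-R_hf\|_1\le2\mu(f\ne0)^{1/2}\|f-R_hf\|_2. \tag{7}$$
The first bound follows from the spectral theorem. For the second, $L^1$ contraction gives $\int_{\{f=0\}}|R_hf|\,d\mu\le\int_{\{f\ne0\}}|f-R_hf|\,d\mu$.

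Let the $\theta_h$ be independent standard Gaussian vectors in $\mathbb R^m$, let $\beta=10^{-6}$, and define
$$\psi=\sum_hh\langle\theta_h,f_h\rangle,\qquad\zeta=\sum_hh\,R_h\langle\theta_h,f_h\rangle,\qquad\eta=\beta\kappa u\,\zeta.$$
By (6) and contraction, $\mathbb E\|\zeta\|_1\le2$ and $\mathbb E\|\zeta\|_2^2\le2u^{-2}$.

*Proof of (a) and (b).* Put
$$g=\mathcal L\eta=\beta u\sum_h\langle\theta_h,f_h-R_hf_h\rangle .$$
Each $g(t)$ is centered Gaussian, with variance $\sigma^2(t)\le\beta^2u^2\sum_h4h^2\le1$. By (6) and (7), $\int\sigma^2d\mu\le\beta^2u^2$.

Let $\rho=d\nu_{x+\eta}/d\mu$. Lemma 2(c) says that $\Delta=e^{-g}-\rho\ge0$. Since $\int\rho\,d\mu=1$,
$$\mathbb E\int\Delta\,d\mu=\mathbb E\int(e^{-g}-1+g)\,d\mu=\int(e^{\sigma^2/2}-1)\,d\mu\le\beta^2u^2. \tag{8}$$
This proves (a), with $\omega=e^{-g}-1+g-\Delta$. Part (b) follows from Lemma 2(b), because
$$\mathbb E\int|\eta|(1+e^{-g})\,d\mu\le C\int(\mathbb E\eta^2)^{1/2}d\mu\le C\,\mathbb E\|\eta\|_1 .$$

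*Proof of (c).* Where $0<r\le1/u$, the term with $r/4<h\le r/2$ gives $\psi$ a standard deviation of at least $r^2/16$. Thus $\mathbb E\|\psi\|_1\ge\sqrt{2/\pi}/32$. By (6), (7) and Cauchy–Schwarz, $\mathbb E\|\psi-\zeta\|_1\le2\sqrt{6\kappa B}$. Hence $\mathbb E\|\zeta\|_1\ge1/50$.

The first condition in (5) gives
$$\|\zeta\|_1\le\sum_hh\,\|\theta_h\|\sqrt{\mu(r>h)/m}\le\sqrt{2/m}\,\Big(\sum_h\|\theta_h\|^2\Big)^{1/2}$$
for every square summable $(\theta_h)$. So the linear map $(\theta_h)\mapsto\zeta\in L^1(\mu)$ has norm at most $\sqrt{2/m}$.

The seminorm $[f]=\inf_a\|f-a\|_1$ is at least $(\|f\|_1-|\int f\,d\mu|)/2$. Therefore $\mathbb E[\zeta]\ge1/200$ if $m_0$ is large. For an independent copy $\zeta'$, Gaussian concentration yields
$$P\{[\zeta-\zeta']\le1/200\}\le e^{-cm}. \tag{9}$$

Call $\eta$ *good* if $\|\zeta\|_2\le4/u$ and $\mu(\rho<1/2)\le160\beta^2u^2$. Since $\{\rho<1/2\}\subset\{g>1/4\}\cup\{\Delta>1/4\}$, Markov's inequality and (8) show that $\eta$ is good with probability at least $3/4$.

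Suppose that $\eta$ and $\eta'$ are both good. Put $f=\zeta-\zeta'$ and $G=\{\rho\wedge\rho'\ge1/2\}$. A median $a$ of $f$ on $G$ satisfies $|a|\le2\|f\|_2$, so
$$\int_{G^c}|f-a|\,d\mu\le3\|f\|_2\,\mu(G^c)^{1/2}\le430\beta<1/400 .$$
Lemma 2(b) now gives $D(x+\eta,x+\eta')\ge\frac12\beta\kappa u([f]-1/400)$. By (9) and the triangle inequality, for each fixed $z$,
$$P\{\eta\text{ is good},\ D(x+\eta,z)\le\beta\kappa u/1600\}^2\le e^{-cm}.$$
A union bound over $z\in\mathcal S$ proves (c). ∎

We now choose $v$ by whitening the leading principal components of $\mu=\nu_x$. Let $m=2^k\ge m_0$, and suppose that $\Lambda=m\lambda_m(\mu)\ge m^{-3}$. With $g_i$ the unit eigenvectors of $\int t\otimes t\,d\mu$, put
$$Jt=\Big(\sqrt{\lambda_m(\mu)/\lambda_i(\mu)}\,\langle t,g_i\rangle\Big)_{i\le m},\qquad v(t)=\Lambda^{-1/2}Jt. \tag{10}$$
Then $\|J\|\le1$, and the first condition in (5) holds.

**Lemma 4.** *The function (10) satisfies the third condition in (5) with $B=C_1\sqrt{(k+1)/\Lambda}$, where $C_1$ depends only on $T$.*

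**Proof.** We first show that $T'$ has covering numbers at most $C\delta^{-2}$, for $\delta\le1$. Apply Sections 3.1–3.2 to a $\delta$-separated subset of $T'$ with $M\ge m_0$ points. Choose $x$ so that the contact measure is uniform. Map the points to the standard basis of $\mathbb R^M$, and take $u=1$. By Lemma 2(d), the last sum in (5) is at most
$$\sum_{s\ne t}p_{ts}\le2\delta^{-2}\mathcal E(\mathrm{id},\mathrm{id})\le4\delta^{-2}\int N\,dQ\le C\delta^{-2}.$$
Lemma 3(c) produces a point at distance at least $c\delta^2$ from $\mathcal S_l$, where $c_0M/2<2^l\le c_0M$. Then (3) forces $M\le C\delta^{-2}$.

Return to (10). The map $v\mapsto v_h$ is the identity minus the projection onto a ball, so it is firmly nonexpansive. Hence $\mathcal E(v_h,v_h)\le\mathcal E(v_h,v)$. With $f=J^*\sum_{h\in2^{\mathbb Z}}h\,v_h$, Lemma 2(d) gives
$$\sum_hh\,\mathcal E(v_h,v_h)\le\Lambda^{-1/2}\int\langle f(\tau_x),\nabla\Psi\rangle\,dQ .$$
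Here $\|f\|\le2r^2\le2m^3$ and $\int\|f\|\,d\mu\le2$. Also, $f$ is $2m^3$-Lipschitz, so $f(S)$ has covering numbers at most $Cm^6\delta^{-2}$.

Take a 1-net $F\subset f(S)$ with $|F|\le Cm^6$. For $K>0$ and every $t$,
$$\langle f(t),\nabla\Psi(y)\rangle\le2K(\|f(t)\|+1)+\sum_{a\in F}(\langle a,y\rangle-K\|a\|)_++2m^3(N(y)-K)_++\max_{\substack{a,a'\in f(S)\\\|a-a'\|\le1}}\langle a-a',y\rangle .$$
Let $K$ be a large multiple of $\sqrt k$. By Gaussian tail bounds, the second and third terms have bounded $\gamma_d$-mean. By Dudley's entropy bound, the last has mean at most $C\sqrt k$. Since $Q\le C\gamma_d$, the lemma follows. ∎

### 3.4. Proof of Theorem 2

We apply Lemma 3 at successive scales. Inequality (3) limits the total gain, while a nearly extremal starting measure ensures that the gain is large.

Let $A$ be the maximum of $\mathcal A$ over probability measures on $S$, and assume that $A>0$. By homogeneity,
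$$\mathcal A(\nu)\le\nu(S)^{1/3}A\quad\text{for every measure }\nu\text{ on }S. \tag{11}$$
By Lemma 2(a), there is $x_0$ with $\mathcal A(\nu_{x_0})\ge A/2$. Fix an integer $q$ with $\sqrt{C_0}/(2^{q/2}-1)\le\sqrt{c_0}/4$. An absolute constant $\alpha\in(0,1)$ will be chosen below.

For $k=0,q,2q,\dots$, define $x_{k+q}$ from $x_k$ as follows. Put
$$m=2^k,\qquad\mu_k=\nu_{x_k},\qquad\hat a_k=a_k(\mu_k),\qquad u_k=(\alpha\hat a_k/A)^{1/2}.$$

- Step $k$ is *negligible* if $m<m_0$ or $\lambda_m(\mu_k)<m^{-4}$.
- Otherwise, take $v$ from (10) and $B_k$ from Lemma 4. The step is *blocked* if the second condition in (5) fails for $u_k$.
- Any remaining step is *active*, provided that the sum of the $\hat a_l$ over earlier active steps is at most $A$.

At an active step, set $x_{k+q}=x_k+\eta$, using Lemma 3 with fresh randomness. At other steps, set $x_{k+q}=x_k$. The sequence is constant once $2^k>|S|$; call its final value $x_\infty$.

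Let $\Sigma$ be the sum of the $\hat a_k$ over active steps. Then $\Sigma\le2A$, so the $u_k^2$ sum to at most $2\alpha$ over these steps.

*Step 1: an upper bound for $\Sigma$.* Put $\epsilon_k=u_k/B_k$ at active steps and $\epsilon_k=0$ otherwise. By the definitions,
$$\Theta:=\sum_k2^{k/2}\,\mathbb E\epsilon_k^{1/2}=C_1^{-1/2}(\alpha/A)^{1/4}\,\mathbb E\Sigma .$$
For $2^k\ge m_0$, Lemma 3(b)–(c) and the triangle inequality give
$$\tfrac12\sqrt{c_0}\,\mathbb E\epsilon_k^{1/2}\le\mathbb ED(x_{k+q},\mathcal S_{k-k_1})^{1/2}\le\mathbb ED(x_\infty,\mathcal S_{k-k_1})^{1/2}+\sqrt{C_0}\sum_{l\ge k+q}\mathbb E\epsilon_l^{1/2}.$$
Multiply by $2^{k/2}$ and sum over the steps. By (3) and the choice of $q$, we get $\frac12\sqrt{c_0}\,\Theta\le C+\frac14\sqrt{c_0}\,\Theta$. Hence
$$\mathbb E\Sigma\le C(A/\alpha)^{1/4}. \tag{12}$$

*Step 2: negligible and blocked steps.* The sum of the $\hat a_k$ over negligible steps is at most an absolute constant.

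At a blocked step, $\mu_k'=1_{\{r>1/u_k\}}\mu_k$ has mass at most $u_k^2$. The matrix $\int v\otimes v\,d\mu_k'$ is bounded by $I/m$ and has trace greater than $1/2$. Its eigenvalue of rank $m/4$ is therefore at least $1/(4m)$. As $\|J\|\le1$, we obtain $\lambda_{m/4}(\mu_k')\ge\lambda_m(\mu_k)/4$, and so $a_{k-2}(\mu_k')\ge\hat a_k/7$.

Let $\Sigma'$ be the sum of the $\hat a_k$ over blocked steps. Applying (11) to the sum of the $\mu_k'$ gives $\Sigma'/7\le(\alpha\Sigma'/A)^{1/3}A$. Thus $\Sigma'\le19\sqrt\alpha\,A$.

*Step 3: the contact measure changes little.* For each $t$, follow the ratio $w=\mu_k(t)/\mu_0(t)$ until it first leaves $(1/2,2)$. At an active step it changes by $-wg+w\omega$. The terms $wg$ are martingale differences. By Lemma 3(a), the stopped sums satisfy
$$\mathbb E\int\Big(\sum wg\Big)^2d\mu_0\le4\alpha,\qquad\mathbb E\int\sum w|\omega|\,d\mu_0\le2\alpha .$$
Let $\mathcal B$ be the set of $t$ for which the ratio leaves $(1/2,2)$. On $\mathcal B$, one of the two sums is at least $1/4$ in absolute value. Hence $\mathbb E\mu_0(\mathcal B)\le80\alpha$, and $\mu_0(\mathcal B)\le160\alpha$ with probability at least $1/2$.

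Put $\underline\mu=\min_k\mu_k$, so that $\mu_0\le1_{\mathcal B}\mu_0+2\underline\mu$. On the event just described, (2) and (11) give
$$A/2\le3(160\alpha)^{1/3}A+4\mathcal A(\underline\mu).$$
For small $\alpha$, it follows that $\mathcal A(\underline\mu)\ge A/10$. Since $a_{k+1}\le2a_k$, the sum of the $\hat a_k$ over all steps is then at least $2^{-q}A/10$.

*Conclusion.* If $\Sigma\le A$, every step is negligible, blocked or active. So, with probability at least $1/2$,
$$\Sigma\ge2^{-q}A/10-19\sqrt\alpha\,A-C .$$
Fix $\alpha$ small enough. Then (12) gives $cA-C\le CA^{1/4}$, which bounds $A$ independently of $S$. ∎

## 4. Functional central limit theorem

### 4.1. Reflected bases

Let $\{e_j\}_{j\ge0}$ be an orthonormal basis, and let $s=\sum_js_je_j$ be a unit vector with all $s_j>0$. The reflection exchanging $e_0$ and $s$ maps $\{e_j\}$ to the orthonormal basis
$$\phi_0=s,\qquad\phi_j=e_j+s_j\frac{e_0-s}{1-s_0},\quad j\ge1. \tag{13}$$
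Define
$$U(y)=\frac{\langle y,e_0-s\rangle}{1-s_0},\qquad\chi_j(y)=\frac{\langle y,\phi_j\rangle}{s_j}-U(y).$$
Then $U(e_0)=1$, every $\chi_j$ vanishes at $e_0$, and $\chi_j(y)=\langle y,e_j\rangle/s_j$ for $j\ge1$. With $b_j=\langle x,\phi_j\rangle/s_j$,
$$E(x)=\{U+Z_b\le0\},\qquad Z_b=\sup_j(\chi_j-b_j).$$
Let $\delta_j$ be the standard deviation of $\chi_j(Y_0)$, and let $\bar\delta_j=\delta_j\sqrt{\log(j+2)}$.

**Assumption A2.**

(i) The vector $e_0$ is in the range of $(C_0^\varepsilon)^{1/2}$, $s_j\ge c(j+1)^{-3}$, and $\bar\delta_j\le C(j+1)^{-1/2}$.

(ii) There are possibly empty index sets $J_l\subset[2^l,2^{l+1})$, $l\ge1$, and summable $w_l>0$, such that the $\chi_j(Y_0)$, $j\in\bigcup_lJ_l$, are independent, and $\delta_j=d_l:=2^{-l}\sqrt l\,w_l$ on $J_l$.

(iii) For some $\gamma\in(0,1)$, the sum of the $\bar\delta_j^{\,\gamma}$ over the remaining indices is finite.

**Theorem 3.** *Under Assumptions A1–A2, the FCLT holds in the basis (13). The limit is centered Gaussian, with cross-covariances $P(Y_0\in E(x)\cap E(x'))\,C_0^\varepsilon$. If A1 and (1) hold, then $\{e_j\}$ and $s$ can be chosen to satisfy A2.*

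### 4.2. Approximation of the orthants

In this subsection, expectations of functions on $\mathbb H$ are taken under the law of $Y_0$. Put $|y|_*=\sup_j|\chi_j(y)|$ and $\Xi(y)=\sup_j|\chi_j(y)|/\bar\delta_j$. A union bound shows that $\Xi$ has Gaussian tails, and $|y|_*\le C\Xi(y)$. Hence
$$G_k=\{y:|U(y)|<k,\ |y|_*\le k,\ \Xi(y)\le k\}\quad\text{satisfies}\quad P(G_k^c)\le Ce^{-ck^2}.$$
Orthants with $\inf_jb_j=-\infty$ miss the set $\{|y|_*<\infty\}$, which has probability one. We therefore consider only sequences $b$ that are bounded below. Write $[\cdot]_k$ for truncation to $[-k,k]$.

**Lemma 5.** *For large $k$, one can assign to each $b$ functions $A^-_{b,k}\le A_{b,k}\le A^+_{b,k}$, with values in $[-k,k]$ and 1-Lipschitz for $|\cdot|_*$, so that at most $\exp(C2^k)$ triples occur and:*

(a) *$A^-_{b,k}\le[Z_b]_k\le A^+_{b,k}\le A^-_{b,k}+2^{-k/2}$ on $G_k$;*

(b) *$\sup_b\mathbb E(A^+_{b,k}-A^-_{b,k})=o(2^{-k})$;*

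(c) *the errors $\Delta_k(b)=\mathbb E|A_{b,k}-[Z_b]_k|$ satisfy $\displaystyle\lim_{k_0\to\infty}\sup_b\sum_{k\ge k_0}(2^k\Delta_k(b))^{1/2}=0$.*

**Proof.** We approximate each block $J_l$ by Lemma 6 of the Appendix, whose notation we use. The error in a block is weighted by the probability that this block attains the maximum.

*Decomposition.* For large $l$, call the $\lceil2^{l/2}\rceil$ indices of $J_l$ with the smallest $b_j$ *leading*. If $J_l$ has fewer elements, all are leading and the following definition is omitted.

Raise the leading $b_j$ to the largest of their values, and let $M_l$ be the resulting maximum of $\chi_j-b_j$ over $J_l$. The original block maximum is the maximum of $M_l$ and the original leading terms. Choose $f_l$ so that the probabilities that the terms of $M_l$ exceed $f_l$ sum to one. The largest of these probabilities occurs at least $2^{l/2}$ times. After padding with zeros,
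$$M_l=f_l+d_lM(\pi^l),\qquad\pi^l\in\mathcal P_l .$$
The $M_l$ are independent. The numbers $p_l=P(M_l>\sup_{l'\ne l}M_{l'})$ satisfy $\sum_lp_l\le1$.

Fix $\vartheta\in(0,1/21]$ with $\gamma(1+\vartheta)\le1-\vartheta$, and put $\epsilon=2^{-(1+\vartheta/2)k}$. The *window* consists of the blocks with $|l-k|\le\vartheta k$. An index outside these blocks is *small* if $\bar\delta_j\le\epsilon$. By A2, $Z_b$ is the maximum of three kinds of terms:

- at most $C2^{(1-\vartheta)k}$ single terms $\chi_j-b_j$, namely the leading terms in the window and the non-small terms outside it;
- the supremum over small indices, which is within $k\epsilon$ of a constant on $G_k$;
- the $M_l$ in the window.

*The brackets.* Replace the supremum over small indices by its constant $\pm k\epsilon$. Replace $M_l$ by $M_l^\pm=f_l+d_lM(\pi^{l,\pm})$, using Lemma 6 with $r=k-l$ and taking the maximum only over $J_l$. Round each additive constant up, respectively down, to the grid
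$$(4^{-k}\mathbb Z\cap[-3k,3k])\cup\{\pm\infty\}.$$
Finally, truncate to $[-k,k]$. This defines $A^\pm_{b,k}$.

On $G_k$, each term is within $k+1$ of its additive constant. For $M_l^\pm$, this uses Lemma 6(a). Rounding therefore changes the truncated maximum by at most $4^{-k}$ on $G_k$. Also, $M_l^+-M_l^-\le Ck^22^{-l}$ there. This proves (a).

The logarithm of the number of choices is at most
$$Ck2^{(1-\vartheta)k}+C\sum_l2^{k-|k-l|/2}\le C2^k .$$
Lemma 6(b) gives
$$\mathbb E(A^+_{b,k}-A^-_{b,k})\le C2^{-k}\sum_l2^{-|k-l|/2}w_l+Ck\epsilon,$$
which proves (b).

*The middle function.* Let $M_>$ be the maximum of the $M_l$ with $l>k$ in the window, and let $\bar m$ be its median. Construct $A_{b,k}$ like $A^+_{b,k}$, except that $M_>$ is replaced by the constant $\bar m$. Then project the result onto $[A^-_{b,k},A^+_{b,k}]$, which cannot increase the error on $G_k$.

Let $M_\circ$ be the supremum of all the $M_l$ that do not enter $M_>$. Then
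$$\Delta_k(b)\le Ck\epsilon+\sum_{(1-\vartheta)k\le l\le k}\mathbb E\Big(M_l^+-\sup_{l'}M_{l'}\Big)_++\mathbb E|M_>\vee M_\circ-\bar m\vee M_\circ| . \tag{14}$$
Conditioning on the other blocks and applying Lemma 6(c), the $l$th term of the sum is at most $C2^{-k}2^{-(k-l)/2}w_l(p_l+2^{-l})$.

For the last term, write $P(M_l\le t)=e^{-K_l(t)}$, and let $F=\exp(-\sum K_l)$ be the distribution function of $M_>$. By Lemma 6(d),
$$\min(F,1-F)\le2F\sum_l\min(1,K_l)\le C\sum_l2^{-l}w_l\,|K_l'|\,F ,$$
with sums over the blocks of $M_>$. The integral of the left side over $(u,\infty)$ is $\mathbb E|M_>\vee u-\bar m\vee u|$. The integral of $|K_l'|F$ is $P(M_l=M_>>u)$. So the last term of (14) is at most $C\sum_{l>k}2^{-l}w_lp_l$. Altogether,
$$2^k\Delta_k(b)\le C\sum_{l\ge k/2}2^{-|k-l|/2}w_lp_l+Ck2^{-\vartheta k/2}.$$
Take square roots and sum over $k\ge k_0$. Part (c) follows, because
$$\sum_{l\ge k_0/2}\sqrt{w_lp_l}\le\Big(\sum_{l\ge k_0/2}w_l\Big)^{1/2}$$
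uniformly in $b$. ∎

### 4.3. Proof of Theorem 3

We first construct the basis. We then bound the number of visits to thin sets, and conclude by martingale chaining.

*Step 1: the basis.* Assume (1). Let $e_0$ be a unit eigenvector of $C_0^\varepsilon$. Let $\{e_j\}_{j\ge1}$ diagonalize the compression of $C_0^Y$ to $e_0^\perp$. Its ordered eigenvalues satisfy $\lambda_j'\le\lambda_j$. Put
$$J_l=\{j\in[2^l,2^{l+1}):\lambda_j'\ge j^{-6}\},\qquad w_l=K2^l(\lambda_{2^l}/l)^{1/3}.$$
The $w_l$ are summable by (1). Set $s_j=\sqrt{\lambda_j'}/d_l$ on $J_l$, and $s_j=1/(Kj)$ for the other $j\ge1$. Then
$$\sum_{j\in J_l}s_j^2\le\frac{2^{3l}\lambda_{2^l}}{l\,w_l^2}=K^{-2}\,2^l(\lambda_{2^l}/l)^{1/3}.$$
For large $K$ we have $\sum_{j\ge1}s_j^2<1$, which determines $s_0>0$. The indices $j\ge1$ outside the $J_l$ have $\delta_j\le Kj^{-2}$. Thus A2 holds.

*Step 2: visits to thin sets.* Assume A1–A2. Let $A$ and $g$ be measurable and 2-Lipschitz for $|\cdot|_*$, with $0\le g\le\bar g$. Both are invariant under translation along $e_0$. Let $\mathsf N$ count the $i\in\{0,\dots,n-1\}$ with $|U(Y_i)+A(Y_i)|\le g(Y_i)$.

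By A2(i), we can write $\varepsilon_i=\sigma\zeta_ie_0+\varepsilon_i'$, where $\sigma>0$ and $\zeta_i$ is standard normal and independent of $\varepsilon_i'$. Given the past and $\varepsilon_i'$, the values $A(Y_i)$ and $g(Y_i)$ are fixed, and $U(Y_i)$ has a bounded density. Iterated conditioning gives
$$\mathbb E\exp\Big(\mathsf N-C\sum_ig(Y_i)\Big)\le1. \tag{15}$$

We bound $\sum_ig(Y_i)$ by a coupling as in [9]. Let $L=\lceil n^{1/10}\rceil$ and
$$Y_i'=\sum_{l<L}\Gamma^l\varepsilon_{i-l}+\Gamma^L\widetilde Y_i,$$
where the $\widetilde Y_i$ are independent copies of $Y_0$, independent of the innovations. Splitting the supremum in $|\cdot|_*$ at $j=n^4$, A2(i) gives
$$\mathbb E|Y_i-Y_i'|_*\le Cn^{12}\|\Gamma^L\|+Cn^{-2}.$$
Hence the event $\Omega_n=\{\sum_i|Y_i-Y_i'|_*\le1\}$ has probability tending to one.

The $Y_i'$ have the law of $Y_0$, and are independent within each residue class modulo $L$. Hölder's inequality and the bound $e^t\le1+2t$ on $[0,1]$ give
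$$\mathbb E\exp\Big(\sum_i\frac{g(Y_i')}{L\bar g}\Big)\le\exp\Big(\frac{2n\,\mathbb Eg}{L\bar g}\Big).$$
Together with (15), this yields, for $u\ge1$,
$$P\{\mathsf N>C(n\,\mathbb Eg+u+L\bar gu),\ \Omega_n\}\le2e^{-u}. \tag{16}$$

*Step 3: the marks.* We use the hyperbolic cosine argument of Pinelis [14]. Convexity of $t\mapsto\cosh\sqrt t$ implies
$$\cosh\|y+z\|+\cosh\|y-z\|\le2\cosh\|y\|\cosh\|z\| .$$
The $\varepsilon_i$ are symmetric, and $\mathbb E\cosh(a\|\varepsilon_i\|)\le e^{Ca^2}$. So, for measurable $h$ with values in $\{-1,0,1\}$ and $h_i=h(Y_{i-1})$, the sequence
$$\cosh\Big(a\Big\|\sum_{i\le j}\varepsilon_ih_i\Big\|\Big)\exp\Big(-Ca^2\sum_{i\le j}h_i^2\Big)$$
is a supermartingale. So is $\exp\sum_{i\le j}(\|\varepsilon_i\|-C)h_i^2$. Consequently, for fixed $N$ and $u$, outside an event of probability $3e^{-u}$, the inequality $\sum h_i^2\le N$ implies
$$\Big\|\sum\varepsilon_ih_i\Big\|\le C\sqrt{Nu}\qquad\text{and}\qquad\sum\|\varepsilon_i\|h_i^2\le CN+u. \tag{17}$$

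*Step 4: chaining.* Put $\beta_k=4^{-k}+\sup_b\mathbb E(A^+_{b,k}-A^-_{b,k})$. Since $\beta_k=o(2^{-k})$, there is $k_n\to\infty$ with $2^{k_n}=o(\sqrt n)$ and $\sqrt n\,\beta_{k_n}\to0$.

Let $O_{b,k}=\{U+A_{b,k}\le0\}$. By Lemma 5(a), the parts of $O_{b,k}\triangle O_{b,k+1}$ and $O_{b,k}\triangle E(x)$ in $G_k$ are contained in $\{|U+A_{b,k}|\le g\}$, with respectively
$$g=|A_{b,k}-[A_{b,k+1}]_k|\wedge2^{1-k/2}\qquad\text{and}\qquad g=(A^+_{b,k}-A^-_{b,k})\wedge2^{-k/2}.$$
These functions have means at most $\Delta_k(b)+\Delta_{k+1}(b)$ and $\beta_k$. At level $k$, at most $\exp(C2^k)$ pairs $(A_{b,k},g)$ occur.

By Markov's inequality, with probability tending to one as $k_0\to\infty$, at most $n4^{-k}$ observations lie outside $G_k$, for all $k\ge k_0$. Apply (16) and (17) with $u$ a large multiple of $2^k$, and take a union bound. Each of the sets above then receives at most
$$C\big(n\,\mathbb Eg+n4^{-k}+2^k+L2^{k/2}\big)$$
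visits.

Use the first bound in (17) for the links $k_0\le k<k_n$. Use the second, with $h$ the indicator of $G_k^c\cup\{|U+A_{b,k}|\le g\}$, for the remainder at $k=k_n$. With probability tending to one, as $n\to\infty$ and then $k_0\to\infty$,
$$\sup_x\|V_n(x)-V_n(O_{b,k_0})\|\le C\sup_b\sum_{k\ge k_0}\big(2^k\Delta_k(b)+2^{-k}\big)^{1/2}+C\Big(\sqrt n\,\beta_{k_n}+\frac{2^{k_n}+L2^{3k_n/4}}{\sqrt n}\Big).$$
The second term tends to zero with $n$. The first tends to zero with $k_0$, by Lemma 5(c).

For fixed $k_0$, there are finitely many sets $O_{b,k_0}$. Lemma 1(a) therefore gives asymptotic tightness of $V_n$, and identifies the limit. ∎

### 4.4. Proof of Theorem 1

Fix an orthonormal basis. Put $\sigma_j^2=\langle C_0^Y\phi_j,\phi_j\rangle$ and $t_j=(C_0^Y)^{1/2}\phi_j/\sigma_j$. The $t_j$ are linearly independent unit vectors, and $(X_{t_j})$ has the law of $(\langle Y_0,\phi_j\rangle/\sigma_j)$. Moreover,
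$$\sum_j\sigma_j^2<\infty,\qquad\sum_j\sigma_j^2\,t_j\otimes t_j=C_0^Y .$$
If (1) fails, Theorem 2 shows that $\mathbb E\sup_{\mathcal O}W=\infty$. The same holds in an eigenbasis, where the $t_j$ are orthonormal and hence not totally bounded. Lemma 1(c) proves both divergence statements, and thus (i)⇒(iii). Theorem 3 gives (iii)⇒(i).

Now replace the $Y_{i-1}$ in $V_n$ by i.i.d. copies of $Y_0$ that are independent of the marks. The proofs of Lemma 1 and Theorem 3 still apply, with no coupling needed. A one-dimensional projection of this process is a Gaussian multiplier empirical process. By Theorem 2.9.2 of [20], a class is Donsker if and only if its centered Gaussian multiplier process converges to a tight limit. For a class of sets, the centering term is asymptotically tight. Hence (ii)⇔(iii). ∎

## 5. Testing the autocorrelation model

The basis in Section 4.3 depends on the covariance operators. Under slightly more smoothness, one fixed basis serves a whole class of models.

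Fix any orthonormal basis $\{e_j\}_{j\ge0}$, and use (13) with $s_j$ proportional to $(j+1)^{-1/2}/\log(j+2)$. To test $H_0:\Gamma=\Gamma_0$, compute $\mathcal T_n$ from the residuals $Y_i-\Gamma_0(Y_{i-1})$. Compute $B$ replicates by multiplying the residuals by independent random signs. Let $\alpha(B+1)$ be an integer. Reject if $\mathcal T_n$ is among the $\alpha(B+1)$ largest of the $B+1$ values, or if $\mathcal T_n>n^{1/4}$.

**Theorem 4.** (a) *Suppose that $H_0$ and A1 hold, that $e_0$ is in the range of $(C_0^\varepsilon)^{1/2}$, and that $\sum_jj^{2+\epsilon}\,\mathbb E\langle Y_0,e_j\rangle^2<\infty$ for some $\epsilon>0$. Then the FCLT holds, and the rejection probability tends to $\alpha$.*

(b) *For every stationary ergodic process with $\mathbb E\|Y_0\|<\infty$ and $P\{\mathbb E[Y_1|Y_0]\ne\Gamma_0(Y_0)\}>0$, the rejection probability tends to one.*

**Proof.** In (a), $\sum_jj^{1+\epsilon/2}\bar\delta_j^2<\infty$. By Hölder's inequality, A2 holds with all $J_l$ empty and $\gamma$ close to one. The proof of Theorem 3 also applies to the signed marks. The $B+1$ processes are uncorrelated, so they converge jointly to independent copies of the Gaussian limit.

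The distribution function of the norm of this limit is log-concave and positive on $(0,\infty)$, and it vanishes at zero. It is therefore continuous, and the rank of $\mathcal T_n$ is asymptotically uniform. Also, $P(\mathcal T_n>n^{1/4})\to0$.

In (b), $\mathcal O$ is closed under intersections and generates the Borel sets. Hence $\mathbb E[(Y_1-\Gamma_0(Y_0))1_O(Y_0)]\ne0$ for some $O\in\mathcal O$. The inequality of Lemma 1(b) holds for any sample, so the ergodic theorem gives $\liminf\mathcal T_n/\sqrt n>0$ almost surely. ∎

**Remark 2.** For the cosine basis of $L^2([0,1])$, the series condition in (a) is mean-square Sobolev smoothness of some order greater than one. By Theorem 1, no order less than one is sufficient, whatever basis is used.

## 6. Final comments

The convergence of the orthant-indexed process depends on the marginal covariance and on the coordinates. The standardized coordinates must be strongly correlated, which is why principal components fail. Even when the FCLT holds, the limit is a set-indexed Wiener process, because $P(Y_0\in E(x)\cap E(x'))$ is generally not the minimum of the two probabilities. Brownian critical values therefore do not apply to $\mathcal T_n$. Our negative results do not concern statistics restricted to a nested family of orthants, or based on projections of the covariate.

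Theorem 1 decides whether a suitable basis exists, but it does not describe all suitable bases. The criterion is proved for Gaussian innovations only. Its logarithmic factor reflects Gaussian extremes, and may differ for other laws. The composite null hypothesis and the efficient computation of $\mathcal T_n$ are not treated here.

## Appendix. Maxima of independent Gaussian variables

Let $m=2^l$, and let $\xi_1,\dots,\xi_m$ be independent standard normal variables. For $\pi\in[0,1/2]^m$, put $z_j=\bar\Phi^{-1}(\pi_j)$ and
$$M(\pi)=\max_j(\xi_j-z_j),\qquad H_\pi(u)=\sum_j\bar\Phi(z_j+u),\qquad|\pi|=\sum_j\pi_j .$$
Let $\mathcal P_l=\{\pi:|\pi|=1,\ \max_j\pi_j\le m^{-1/2}\}$.

**Lemma 6.** *Let $l$ be large, and let $r$ be an integer with $|r|\le l/20$. One can assign to each $\pi\in\mathcal P_l$ vectors $\pi^-\le\pi\le\pi^+$, using at most $\exp(Cm2^{r-|r|/2})$ pairs, so that:*

(a) *$\max_j\pi_j^-\ge1/(2m)$ and $\max_j\pi_j^+\le m^{-1/4}$;*

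(b) *$\mathbb E[M(\pi^+)-M(\pi^-)]\le C2^{-r-|r|/2}/\sqrt l$;*

(c) *if $r\ge0$, then $\mathbb E(M(\pi^+)-M(\pi)\vee u)_+\le C2^{-3r/2}\{P(M(\pi)>u)+1/m\}/\sqrt l$ for all $u$.*

*Moreover:*

(d) *$K(u)=-\log P(M(\pi)\le u)$ satisfies $|K'|\ge c\sqrt l\,\min(1,K)$.*

**Proof.** We repeatedly use the bounds
$$z\le\varphi(z)/\bar\Phi(z)\le z+1,\qquad z\ge0. \tag{18}$$
Put $z_*=\bar\Phi^{-1}(m^{-1/4})\asymp\sqrt l$.

The function $K(u)=-\sum_j\log\Phi(z_j+u)$ is convex and decreasing. For $u\ge0$, (18) gives $|K'(u)|\ge z_*K(u)$. For $u\le0$, convexity gives $|K'(u)|\ge z_*K(0)\ge z_*|\pi|$. This proves (d).

The same lower bound on $|K'|$ controls the lower tail of $M(\pi)$, and $H_\pi$ controls its upper tail. For any vector with $\min_jz_j\ge z_*/2$ and $1/2\le|\pi|\le2$, we obtain
$$P(|M(\pi)|>u)\le3e^{-c\sqrt l\,u},\qquad u\ge0. \tag{19}$$

*The case $r<0$.* Let $R=4^{|r|}\le m^{1/10}$. Divide the indices into $m/R$ fixed groups of size $R$. Let $\pi_j^+$ be the mass of the group containing $j$, rounded up to a multiple of $R/m$. There are at most $e^{Cm/R}$ choices, and $1\le|\pi^+|\le2R$.

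Next, divide the indices into $R$ fixed groups of size $m/R$, and select a heaviest one. On this group, round $\pi$ down to multiples of $1/(2m)$, and set $\pi^-=0$ elsewhere. There are at most $\exp(C(m/R)\log R)$ choices, and $1/(2R)\le|\pi^-|\le1$. Thus (a) and the cardinality bound hold.

By (18), $H_{\pi^+}(u)\le2Re^{-z_*u}$ for $u\ge0$, and $H_{\pi^-}(-u)\ge e^{z_*u/2}/(2R)$ for $0\le u\le z_*/2$. Also, $e^{z_*^2/4}=m^{1/8+o(1)}>2R$. So, for each of $\pi^\pm$, a common shift of the $z_j$ of size at most $C\log R/\sqrt l$ makes the total mass one and keeps every $z_j\ge z_*/2$. By (19), $\mathbb E|M(\pi^\pm)|\le C\log R/\sqrt l$, which proves (b).

*The case $r\ge0$.* For a large absolute constant $a$, put
$$\bar z=\bar\Phi^{-1}(1/m),\qquad v=a(r+1)/\sqrt l,\qquad\pi_0=\bar\Phi(\bar z+v).$$
By (18), $e^{-C(r+1)}\le m\pi_0\le1$. Obtain $\pi^-$ by rounding $\pi$ down to multiples of $4^{-r-1}\pi_0$, and obtain $\pi^+$ by adding one grid step. There are at most $e^{Cm(r+1)}$ choices, $3/4\le|\pi^\pm|\le5/4$, and (a) holds.

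For each $j$, either $\pi_j^+\le\pi_0$ or $\pi_j^-/\pi_j^+\ge1-4^{-r-1}$. With $\bar M=\max_j\xi_j-\bar z$ and $\beta=C4^{-r}/\sqrt l$, (18) therefore gives
$$M(\pi^+)\le\max\{M(\pi^-)+\beta,\ \bar M-v\}. \tag{20}$$
By (19), if $a$ is large enough,
$$\mathbb E[M(\pi^+)-M(\pi^-)]\le\beta+\mathbb E(\bar M-v/2)_++\mathbb E(-M(\pi^-)-v/2)_+\le C4^{-r}/\sqrt l .$$
This proves (b). It also proves (c) for $u\le0$, since $P(M(\pi)>0)\ge1-1/e$.

For $u>0$, (20) bounds the left side of (c) by
$$\beta H_\pi(u-\beta)+\mathbb E(\bar M-v-u)_+ .$$
Separating the indices with $z_j+u>3\sqrt l$, and using (18) for the others, we get $H_\pi(u-\beta)\le CH_\pi(u)+1/m$.

The map $p\mapsto\bar\Phi(\bar\Phi^{-1}(p)+u)$ is convex, so Jensen's inequality gives $m\bar\Phi(\bar z+u)\le H_\pi(u)$. Hence, by (18),
$$\mathbb E(\bar M-v-u)_+\le\bar z^{-1}e^{-\bar zv}H_\pi(u)\le C4^{-r}H_\pi(u)/\sqrt l .$$
Finally, $H_\pi(u)\le1$ implies $H_\pi(u)\le2P(M(\pi)>u)$. This proves (c). ∎
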